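# Optimal Composition Under Pure Differential Privacy and User-Level Mean Estimation over Many Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the privacy loss incurred under pure differential privacy (DP) when many statistics, such as the mean bus speeds in all grids of a city, are released together. We show that basic composition can be beaten, and determine by how much. Consider an adaptive composition of Laplace or binary mechanisms on $L$ users, with budgets $1\ge\varepsilon_1\ge\varepsilon_2\ge\cdots$. For any integer $\lambda\ge2$, there is a pure DP mechanism within total variation distance $\beta$ of it on every dataset, with privacy loss
$$O\Big(\max_j\sum_{i=j}^{\lambda j}\varepsilon_i+\frac{\ln(L/\beta)}{\lambda}\Big).$$
Thus only the heaviest window of budgets is paid for. We prove a matching lower bound. We then consider the release of the sample means of $G$ grids with user-level privacy. When many users share each route, we determine the optimal privacy loss over all mechanisms up to an absolute constant. It can be smaller by a factor of order $\ln G$ than that of every grid-by-grid mechanism and every additive-noise mechanism. For arbitrary user contributions, we come within a factor $O((\ln\ln G)^2)$ of the optimum, up to a constant factor in the error and an additive term governed by the cost of a single grid.

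## I. Introduction

A traffic dataset records each vehicle many times and in many places, so statistics published for different locations all carry information about the same drivers. Differential privacy (DP) [1], in its user-level form [2], limits what these statistics jointly reveal. Rameshwar et al. [3] studied the release of the mean speed in one grid of a city under pure user-level DP, and gave a minimax analysis of algorithms that clip user contributions (see also [4], [5]). They closed by asking how the means of several grids could be released simultaneously with a smaller loss due to composition. Rameshwar and Tandon [6] later reduced this loss by suppressing selected contributions, while still adding up each user's losses over the grids.

There are good reasons to expect that this sum cannot be avoided. Advanced composition [7], [8] yields only approximate DP, and the pure privacy loss of a composition of Laplace mechanisms can equal the sum of their budgets [9, Sec. 2.1]. For equal budgets, packing arguments [10] show that no other mechanism gains more than a constant factor in the worst case. For linear queries on datasets of unbounded size, data-independent additive noise is optimal up to a constant [11]. The purification method of [12] needs $\delta$ exponentially small in the number of outputs, and at such $\delta$ advanced composition gains at most a constant.

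In this paper, we show that the sum can nevertheless be avoided, because budgets of very different magnitudes need not add up. For budgets $\varepsilon_1\ge\varepsilon_2\ge\cdots$, let
$$H_\lambda:=\max_{j\ge1}\sum_{i=j}^{\lambda j}\varepsilon_i .$$
Suppose that the output distribution of a composition may be changed by $1/L$ in total variation. We prove that the optimal worst-case pure privacy loss is then
$$\Theta\Big(\min_{\lambda\ge2}\Big\{H_\lambda+\frac{\ln L}{\lambda}\Big\}\Big)$$
for every sequence of budgets in $[L^{-1/2},1]$ (Theorems IV.1 and V.1). For example, with $\varepsilon_i=1/i$ the loss is $O(\ln\ln L)$ however many mechanisms are composed, although the sum of the budgets diverges. The bound does not depend on the size of the data domain.

Next, we take up the question of [3], and optimize over all mechanisms with prescribed mean absolute errors. Under the "user scaling" considered in [3], we give a formula for the optimal privacy loss, up to a constant (Theorem V.2). It shows that treating grids separately, with any clipping rule, can lose a factor of order $\ln G$. So can adding any data-independent noise vector to the means (Corollary V.1). For arbitrary contributions, we combine our mechanism with clipping and come within $O((\ln\ln G)^2)$ of the optimum, in the sense of Theorem VI.1.

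Our mechanisms normalize a distance-penalized supremum of densities. This device is due to Borgs et al. [13], in the form of an infimum, and to Fitzsimons [14], whose query release bounds depend on the size of the data domain. The new step is to trim the densities first, so that the supremum is controlled by *deletions* of users alone. This is in the spirit of down sensitivity [15]. Simulation by a pure DP mechanism up to total variation was used in the local model in [16]. Our lower bounds use a multiplicative version of the correlation tests behind fingerprinting arguments [17].

The results are information-theoretic. We do not give efficient samplers or optimize constants, and an adaptive composition must be specified in full before it is simulated.

Section II formulates the problems and Section III describes the algorithms. Section IV proves their guarantees, and Section V proves lower bounds. Section VI treats arbitrary user contributions, and Section VII concludes.

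## II. Preliminaries

### A. Notation

We write $[n]=\{1,\dots,n\}$ and $(z)_+=\max\{z,0\}$. The symbols $c,C$ denote positive absolute constants, which may change between occurrences. For a non-negative vector $u$, let $u^*_1\ge u^*_2\ge\cdots$ be its sorted entries, padded with zeros, and let $\|u\|_{1,\infty}:=\max_i i\,u_i^*$. For a matrix $a$ indexed by users and grids, $a_\ell$ is the row of user $\ell$, and $a_g(S):=\sum_{\ell\in S}a_{\ell g}$. Densities are taken with respect to a common $\sigma$-finite measure, and suprema of infinitely many densities are essential suprema.

### B. User-Level Differential Privacy

A dataset $\mathcal D$ holds the data of $L\ge2$ users. Let $d(\mathcal D,\mathcal D')$ be the number of users whose data differ. For $S\subseteq[L]$, let $\mathcal D_{-S}$ be the dataset in which the data of the users in $S$ are replaced by fixed default values.

**Definition II.1.** A mechanism $M$ is *$\varepsilon$-DP* if $\Pr[M(\mathcal D)\in Y]\le e^\varepsilon\Pr[M(\mathcal D')\in Y]$ for all measurable $Y$ whenever $d(\mathcal D,\mathcal D')=1$.

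**Definition II.2.** A mechanism $M'$ *$\beta$-simulates* $M$ if, for every $\mathcal D$, the laws of $M'(\mathcal D)$ and $M(\mathcal D)$ are within total variation distance $\beta$.

The parameter $\beta$ concerns only accuracy. All privacy guarantees in this paper are pure.

### C. Problem Formulation

*1) Composition.* Fix budgets $1\ge\varepsilon_1\ge\dots\ge\varepsilon_k>0$, and put $\varepsilon_i=0$ for $i>k$. A *scalar composition* runs mechanisms $M_1,\dots,M_k$ in any fixed order and releases all their outputs. Each $M_i$ may depend on earlier outputs, and has one of two types, fixed in advance:

- *binary*: it is $\varepsilon_i$-DP and has outputs in $\{\pm1\}$;
- *Laplace*: it adds noise of density $\frac12e^{-|z|}$ to a real query $\chi_i$ of user-level sensitivity at most $\varepsilon_i$.

Other noise scales are obtained by rescaling. We seek the least $\varepsilon$ for which every scalar composition with these budgets is $\beta$-simulated by an $\varepsilon$-DP mechanism.

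*2) Grid means.* User $\ell$ contributes $m_{\ell g}$ samples in $[0,U]$ to grid $g\in[G]$, and no grid is empty. As in [3], [6], the counts are public. The default sample value is $0$. Let $f_g(\mathcal D)$ be the sample mean of grid $g$. Given tolerances $t_g>0$, define
$$\varepsilon^\star:=\inf\Big\{\varepsilon:\text{ some $\varepsilon$-DP mechanism has }\mathbb E|M_g(\mathcal D)-f_g(\mathcal D)|\le t_g\text{ for all }\mathcal D,g\Big\}.$$
Let $x_{\ell g}\in[0,1]$ be the average of user $\ell$ in grid $g$, divided by $U$ (and $0$ if $m_{\ell g}=0$). Then
$$f_g(\mathcal D)=t_g\sum_\ell v_{\ell g}x_{\ell g},\qquad v_{\ell g}:=\frac{Um_{\ell g}}{t_g\sum_{\ell'}m_{\ell'g}}.$$
We assume throughout that $v_{\ell g}\le1/2$, that is, each tolerance is at least twice the sensitivity of its grid mean. Summing over $\ell$ gives $U/L\le t_g/2$.

### D. Standard Inequalities

**(F1)** [18, Prop. 3.3] If $e^{-u}P'\le P\le e^uP'$ for probability laws $P,P'$, then $0\le\mathbb E_P\ln(P/P')\le u^2/2$. Moreover, for $\lambda\ge1$,
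$$\mathbb E_P(P/P')^\lambda\le\exp\big(\lambda\min\{u,\lambda u^2\}\big).$$

Next, let $Z_1,\dots,Z_G$ be independent, let $\mathcal U\subset\mathbb R^G$ be finite, and let $\psi(z,\cdot)$ be $K$-Lipschitz with $\psi(z,0)=0$. Put
$$\Psi:=\max_{u\in\mathcal U}\Big|\sum_g\big(\psi(Z_g,u_g)-\mathbb E\psi(Z_g,u_g)\big)\Big|.$$

**(F2)** (Symmetrization and contraction [19, Lemma 6.3 and Thm. 4.12].) For $\xi$ uniform on $\{\pm1\}^G$, we have $\mathbb E\Psi\le4K\,\mathbb E\max_{u\in\mathcal U}|\langle\xi,u\rangle|$.

**(F3)** (Functional Hoeffding inequality [20, Thm. 3.26].) Suppose that $\psi(\cdot,u_g)$ takes values in an interval of length $\sigma_g(u)$, with $\sum_g\sigma_g(u)^2\le\sigma^2$ for all $u\in\mathcal U$. Then $\Pr[\Psi>\mathbb E\Psi+z]\le e^{-z^2/(4\sigma^2)}$ for $z\ge0$.

## III. Algorithms

### A. Baseline

A *clipping* is a matrix $a$ with $0\le a\le v$ entrywise. Its bias is
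$$\operatorname{bias}(a):=\max_g\sum_\ell(v_{\ell g}-a_{\ell g}).$$
The Baseline algorithm releases $t_g\big(\sum_\ell a_{\ell g}x_{\ell g}+\mathrm{Lap}(1)\big)$ independently in each grid. Its error is at most $(\operatorname{bias}(a)+1)t_g$, and its privacy loss is $\max_\ell\|a_\ell\|_1$.

### B. Sandwich

This algorithm modifies a given mechanism $M$ with densities $p_{\mathcal D}$. It takes a parameter $\eta\ge0$ and measurable *reference functions* $r_{\mathcal D,S}\ge0$, for $S\subseteq[L]$. We require that $r_{\mathcal D,\emptyset}=p_{\mathcal D}$, and that $r_{\mathcal D,S}$ depend on $\mathcal D$ only through $\mathcal D_{-S}$. Define
$$\underline p_{\mathcal D}:=\min_Se^{\eta|S|}r_{\mathcal D,S},\qquad \overline p_{\mathcal D}:=\max_Se^{-\eta|S|}r_{\mathcal D,S},\qquad h_{\mathcal D}:=\sup_{\mathcal D'}e^{-2\eta d(\mathcal D,\mathcal D')}\underline p_{\mathcal D'}.$$
Sandwich outputs a sample from $h_{\mathcal D}/\int h_{\mathcal D}$.

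**Lemma III.1.** *If $\int(\overline p_{\mathcal D}-\underline p_{\mathcal D})\le\beta<1$ for every $\mathcal D$, then Sandwich is $4\eta$-DP and $\beta$-simulates $M$.*

*Proof.* If $\mathcal D$ and $\mathcal D'$ differ exactly on $S$, then
$$e^{-2\eta|S|}\underline p_{\mathcal D'}\le e^{-\eta|S|}r_{\mathcal D',S}=e^{-\eta|S|}r_{\mathcal D,S}\le\overline p_{\mathcal D}.$$
Hence $h_{\mathcal D}$, like $p_{\mathcal D}$, lies between $\underline p_{\mathcal D}$ and $\overline p_{\mathcal D}$, so $\|h_{\mathcal D}-p_{\mathcal D}\|_1\le\beta$. Normalization moves $h_{\mathcal D}$ by $|1-\int h_{\mathcal D}|\le\beta$ in $L_1$. The total variation distance is therefore at most $\beta$.

For neighbouring datasets, the triangle inequality gives $h_{\mathcal D}\le e^{2\eta}h_{\mathcal D'}$ and the reverse bound. The normalizers cost at most another factor $e^{2\eta}$. ∎

The hypothesis involves only the $\binom Ls$ deletions of each size $s$, however many datasets lie at distance $s$ from $\mathcal D$.

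### C. Grid-Sandwich

Let $q:=\lceil\ln(2L^2)\rceil$. For $a\in[0,1]^{L\times G}$, define
$$Q(a):=\max_{S\ne\emptyset}\frac1{|S|}\sum_g\min\{a_g(S),1\}^2,$$
$$R(a):=\max_\ell\Big[\sum_{i\le q}(a_\ell)^*_i+\Big(q\sum_{i>q}\big((a_\ell)_i^*\big)^2\Big)^{1/2}\Big].$$
The norm in $R$ is the one that governs tails of Rademacher sums [21]. Consider the mechanism
$$Y_g=\sum_\ell a_{\ell g}x_{\ell g}+Z_g,\qquad g\in[G],\tag{1}$$
where the $Z_g$ are independent with density $(1+|z|)^{-3}$, so that $\mathbb E|Z_g|=1$. Grid-Sandwich applies Sandwich to (1), with $r_{\mathcal D,S}=p_{\mathcal D_{-S}}$ and $\eta=200(Q(a)+R(a))$. It multiplies coordinate $g$ of the result by $t_g$ and projects it onto $[0,U]$.

## IV. Results

### A. A Composition Theorem for Pure DP

**Theorem IV.1.** *For every integer $\lambda\ge2$ and $\beta\in(0,1)$, every scalar composition is $\beta$-simulated by an $\varepsilon$-DP mechanism with*
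$$\varepsilon=48H_\lambda+\frac{8\ln(8L/\beta)}{\lambda}.$$

*Proof.* Write $H=H_\lambda$ and $w=\max_ii\varepsilon_i$. The window starting at $\lceil i/2\rceil$ contains at least $i/2$ budgets of size at least $\varepsilon_i$, so $w\le2H$. Set
$$\zeta=\ln(8L/\beta),\qquad\gamma=6H+\zeta/\lambda,\qquad\eta=2\gamma.$$
We verify the hypothesis of Lemma III.1.

*Reference functions.* Let $p_i(\cdot\mid\mathcal D)$ be the density of $M_i$. Its dependence on earlier outputs is suppressed. For $s\ge1$, put $\pi_i^s\equiv1$ if $M_i$ is binary, and
$$\pi_i^s(y\mid\mathcal D)=\tfrac12\exp\big(-(|y-\chi_i(\mathcal D)|-s\varepsilon_i)_+\big)$$
if $M_i$ is Laplace. For $|S|=s$,
$$p_i(\cdot\mid\mathcal D)\le\pi_i^s(\cdot\mid\mathcal D_{-S})\le\pi_i^{2s}(\cdot\mid\mathcal D).\tag{2}$$
The mass of $\pi_i^{2s}$ is $2$ or $1+2s\varepsilon_i$, regardless of the earlier outputs.

Let $I_s=\emptyset$ for $s\le\lambda$, and $I_s=\{i:s\varepsilon_i>1\}$ for $s>\lambda$. For $|S|=s$, define
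$$r_{\mathcal D,S}=\prod_{i\in I_s}\pi_i^s(\cdot\mid\mathcal D_{-S})\prod_{i\notin I_s}p_i(\cdot\mid\mathcal D_{-S}).$$

*The indices outside $I_s$.* We claim that
$$\sum_{i\notin I_s}\min\{\varepsilon_i,\lambda s\varepsilon_i^2\}\le2w+2H\le6H.\tag{3}$$
For $s>\lambda$, take $j=\lceil sw\rceil$. The indices $i<j$ contribute at most $(j-1)/s\le w$. Those in $[j,\lambda j]$ contribute at most $H$. The rest contribute at most $\lambda sw^2\sum_{i>\lambda j}i^{-2}\le w$.

For $s\le\lambda$, take $j=\lceil w\rceil$. The ranges $i<j$, $j\le i\le\lambda^2j$ and $i>\lambda^2j$ contribute at most $w$, $2H$ and $w$, respectively. This proves (3).

Now let $P,P'$ be two laws on output sequences. Suppose that their conditional laws agree at the steps in $I_s$. At the other steps, suppose that they run $M_i$ on two fixed datasets at distance at most $s$. Applying (F1) to the conditional laws, from the last step to the first, and using (3), we get $\mathbb E_P(P/P')^\lambda\le e^{6\lambda sH}$. By Markov's inequality,
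$$\int(P-e^{\gamma s}P')_+\le P\big[P>e^{\gamma s}P'\big]\le e^{-s\zeta}.\tag{4}$$
Note also that $\sum_{s\ge1}L^se^{-s\zeta}\le\beta/7$.

*The lower function.* By (2), $r_{\mathcal D,S}$ dominates the law that runs $M_i$ on $\mathcal D$ for $i\in I_s$, and on $\mathcal D_{-S}$ otherwise. So (4) gives $\int(p_{\mathcal D}-e^{\eta s}r_{\mathcal D,S})_+\le e^{-s\zeta}$. Summing over $S$ gives $\int(p_{\mathcal D}-\underline p_{\mathcal D})\le\beta/7$.

*The upper function.* For $1\le s\le\lambda$ we have $r_{\mathcal D,S}=p_{\mathcal D_{-S}}$, and (4) gives $\int(e^{-\eta s}r_{\mathcal D,S}-p_{\mathcal D})_+\le e^{-s\zeta}$. These sets contribute at most $\beta/7$ to $\int(\overline p_{\mathcal D}-p_{\mathcal D})$.

Fix $s>\lambda$. Let $P_S$ be the law that samples from the normalization of $\pi_i^{2s}(\cdot\mid\mathcal D)$ for $i\in I_s$, and runs $M_i$ on $\mathcal D_{-S}$ otherwise. Let $P_0$ be the same law with $\mathcal D$ in place of $\mathcal D_{-S}$. Since $I_s=[m]$ for some $m\ge0$, (2) gives
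$$r_{\mathcal D,S}\le P_S\prod_{i\le m}3s\varepsilon_i\le\frac{(3sw)^m}{m!}P_S\le e^{6sH}P_S.$$
By (4), applied to $P_S$ and $P_0$,
$$\int\max_{|S|=s}P_S\le e^{\gamma s}+L^se^{-s\zeta}\le2e^{\gamma s}.$$
Hence
$$\int\max_{|S|=s}e^{-\eta s}r_{\mathcal D,S}\le2e^{-s\zeta/\lambda}\le2e^{-\zeta}.$$
The sum over $\lambda<s\le L$ is at most $\beta/4$.

Altogether, $\int(\overline p_{\mathcal D}-\underline p_{\mathcal D})\le2\beta/7+\beta/4<\beta$. Lemma III.1 gives privacy loss $4\eta$, as claimed. ∎

For $\varepsilon_i=1/i$ we have $H_\lambda\le1+\ln\lambda$. Taking $\lambda=\lceil\ln(8L/\beta)\rceil$ gives loss $O(\ln\ln(8L/\beta))$, for every $k$.

### B. The Guarantee for Grid Means

Grid means are linear in the data. This allows us to replace the union bound over sets of users by one over single users. We first need a lemma.

**Lemma IV.1.** *Let $a\in[0,1]^{L\times G}$ and $\tau\ge1$. Suppose that $|\{g:a_g(S)\ge\tau\}|\le\kappa|S|$ for all $S$. Then, for all $S$ and $r\ge\tau$,*
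$$|\{g:a_g(S)\ge r\}|\le16\tau\kappa|S|/r.$$

*Proof.* This is immediate for $r<8\tau$. Otherwise, form $S'$ by keeping each user of $S$ independently with probability $8\tau/r$. If $a_g(S)\ge r$, then $a_g(S')$ has mean at least $8\tau$ and variance at most its mean. By Chebyshev's inequality, it is at least $\tau$ with probability at least $1/2$. Apply the hypothesis to $S'$ and take expectations. ∎

**Theorem IV.2.** *For every $a\in[0,1]^{L\times G}$, the Sandwich step of Grid-Sandwich is $800(Q(a)+R(a))$-DP and $(1/L)$-simulates (1). Consequently, if $a$ is a clipping, the error in grid $g$ is at most $(\operatorname{bias}(a)+3/2)t_g$.*

*Proof.* Assume $a\ne0$, fix $\mathcal D$, and write $Q=Q(a)$ and $R=R(a)$. The noise density is $e^{-\phi}$, where $\phi(z)=3\ln(1+|z|)$. This function satisfies
$$|\phi(z+u)-\phi(z)|\le\phi(u)\le3|u|.\tag{5}$$
Let $b_{\ell g}=a_{\ell g}x_{\ell g}$. At the output (1),
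$$\Lambda_S:=\ln\frac{p_{\mathcal D}}{p_{\mathcal D_{-S}}}=\sum_g\big[\phi(Z_g+b_g(S))-\phi(Z_g)\big].$$
Put $\Phi_s=\max_{|S|=s}|\Lambda_S|$. Since $1-e^{-z}\le e^z-1$,
$$\int(\overline p_{\mathcal D}-\underline p_{\mathcal D})\le2\sum_{s=1}^L\mathbb E\big(e^{\Phi_s-\eta s}-1\big)_+.\tag{6}$$

Obtain $\tilde b_\ell$ from $b_\ell$ by zeroing the $q$ coordinates where $a_\ell$ is largest. The removed entries sum to at most $R$, and $\|\tilde b_\ell\|_2\le R/\sqrt q$. Let $\psi(z,u)=\phi(z+\min\{u,1\})-\phi(z)$. By (5), for $|S|=s$,
$$\Big|\Lambda_S-\sum_g\psi(Z_g,\tilde b_g(S))\Big|\le3sR+3\sum_{g:\,a_g(S)>1}\ln a_g(S)\le3sR+48sQ.$$
In the last step, Lemma IV.1 with $\tau=1$ bounds the sum of logarithms by $\int_1^\infty16sQ\,r^{-2}\,dr$. By (F1), $0\le\sum_g\mathbb E\psi(Z_g,\tilde b_g(S))\le\frac92sQ$.

Define $\Psi$ as in Section II-D, with $\mathcal U=\{\sum_{\ell\in S}\tilde b_\ell:|S|=s\}$. Then $\Phi_s\le3sR+53sQ+\Psi$. By (F2) and the sub-Gaussian maximal inequality,
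$$\mathbb E\Psi\le12s\,\mathbb E\max_\ell|\langle\xi,\tilde b_\ell\rangle|\le12s\sqrt{2\ln(2L)}\,\frac R{\sqrt q}\le17sR.$$
In (F3) we may take $\sigma_g(u)=6\min\{u_g,1\}$ and $\sigma^2=36V$, where $V=\min\{sQ,s^2R^2/q\}$. As $\eta=200(Q+R)$, we obtain, for $z\ge0$,
$$\Pr[\Phi_s>\eta s+z]\le\exp\Big(-\frac{(144s(Q+R)+z)^2}{144V}\Big)\le e^{-q-2z}.$$
Each expectation in (6) is thus at most $\int_0^\infty e^ze^{-q-2z}dz=e^{-q}$. So (6) is at most $2Le^{-q}\le1/L$, and Lemma III.1 applies.

Finally, after scaling and projection, (1) has error at most $(\operatorname{bias}(a)+1)t_g$. The simulation adds at most $U/L\le t_g/2$. ∎

## V. On Minimax Privacy Loss Bounds for Arbitrary Mechanisms

### A. A Correlation Test

All our lower bounds come from the following lemma.

**Lemma V.1.** *Let $X$ be uniform on $\{\pm1\}^{N\times m}$, and let $F_g=\sum_ju_{jg}X_{jg}$. Let $Y\in\mathbb R^m$ be a randomized function of $X$, such that replacing row $j$ changes the probability of any event by a factor of at most $e^{\kappa_j}$. Suppose that $\mathbb E\cos(Y_g-F_g)\ge\alpha>0$ for every $g$.*

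*(a) If $N=1$ and all $u_{1g}=\pi/2$, then $\kappa_1\ge\alpha^2m/4$.*

*(b) If all $u_{jg}\in[0,1]$, then $\sum_{j,g}u_{jg}^2\le12\alpha^{-2}\big(\sum_j\kappa_j+m\big)$.*

*(c) If $N\ge3^m$, and $u_{jg}=u_g\in[0,1]$ and $\kappa_j=\kappa$ for all $j$, then $\kappa+\ln2\ge\frac{\alpha^2}8\sum_gu_g$.*

*Proof.* Put $Z_g=Y_g-F_g$ and
$$\tau_{jg}:=X_{jg}\sin\Big(Y_g-\sum_{r\ne j}u_{rg}X_{rg}\Big)=X_{jg}\sin Z_g\cos u_{jg}+\cos Z_g\sin u_{jg}.$$
For fixed $j$ and constants $\gamma_g\in[0,1/2]$, we have
$$\mathbb E\prod_g(1+\gamma_g\tau_{jg})\le e^{\kappa_j}.\tag{7}$$
Indeed, if $Y$ is generated with row $j$ replaced by all ones, then row $j$ is independent of the sines in the definition of $\tau_{jg}$, and the expectation is $1$. The product is non-negative, so restoring the row costs a factor of at most $e^{\kappa_j}$.

Jensen's inequality, and the bound $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$, now give
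$$\sum_g(\gamma_g\mathbb E\tau_{jg}-\gamma_g^2)\le\kappa_j.\tag{8}$$

(a) Here $\tau_{1g}=\cos Z_g$. Take $\gamma_g=\alpha/2$ in (8).

(b) Let $V_g=\sum_ju_{jg}^2$. By Cauchy–Schwarz, and since $\sin u\ge0.84u$ on $[0,1]$,
$$\sum_ju_{jg}\mathbb E\tau_{jg}\ge0.84\alpha V_g-\sqrt{V_g}\ge0.59\alpha V_g-1/\alpha.$$
Take $\gamma_g=\alpha u_{jg}/4$ in (8) and sum over $j$. This gives $\sum_j\kappa_j\ge0.085\alpha^2\sum_gV_g-m/4$.

(c) Take $\gamma_g=\gamma=\alpha/4$, and let $P=\prod_g(1+\gamma\cos Z_g\sin u_g)\le(5/4)^m$. Then
$$\prod_g(1+\gamma\tau_{jg})=P\prod_g(1+\mu_gX_{jg}),$$
where $\mu_g$ depends on $Z_g$ but not on $j$, and $|\mu_g|\le1/3$. Expanding the last product shows that its average over $j$ is at least $1-\Xi$, where
$$\Xi=\sum_{\emptyset\ne A\subseteq[m]}3^{-|A|}\Big|\frac1N\sum_j\prod_{g\in A}X_{jg}\Big|,\qquad\mathbb E\Xi\le\frac{(4/3)^m}{\sqrt N}.$$
Averaging (7) over $j$ gives $e^\kappa\ge\mathbb EP-(5/3)^m/\sqrt N\ge\mathbb EP-1$. Hence
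$$\kappa+\ln2\ge\mathbb E\ln P\ge(\gamma\alpha-\gamma^2)\sum_g\sin u_g\ge\frac{\alpha^2}8\sum_gu_g.\qquad∎$$

### B. Optimality of the Composition Theorem

**Theorem V.1.** *Let $L$ exceed an absolute constant, and let $1\ge\varepsilon_1\ge\dots\ge\varepsilon_k\ge L^{-1/2}$. There is a non-adaptive composition of binary mechanisms with these budgets such that every $\varepsilon$-DP mechanism that $(1/40)$-simulates it has*
$$\varepsilon\ge c\min_{\lambda\ge2}\Big\{H_\lambda+\frac{\ln L}\lambda\Big\},$$
*where $\lambda$ ranges over integers. Thus Theorem IV.1 is optimal up to an absolute constant for $1/L\le\beta\le1/40$.*

*Proof.* Suppose that $\chi_i$ is a $[-1,1]$-valued, $4\varepsilon_i$-Lipschitz function on a finite set $\mathcal C$ of datasets. It extends to all datasets with the same properties, by the formula $\min\{1,\min_{\mathcal D'\in\mathcal C}[\chi_i(\mathcal D')+4\varepsilon_id(\mathcal D,\mathcal D')]\}$. Let $M_i$ output a sign with mean $\chi_i/5$. Its probability ratios between neighbours are at most $1+\varepsilon_i$, so it is $\varepsilon_i$-DP. The corresponding output $s_i$ of the simulator, which we may round to a sign, satisfies
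$$\mathbb E[s_i\chi_i(\mathcal D)]\ge\chi_i(\mathcal D)^2/5-1/20.\tag{9}$$
We give two constructions, in which unused mechanisms output fair coins. Let $w=\max_ii\varepsilon_i$.

*First construction.* Choose $m$ with $m\varepsilon_m=w$. Let $\lceil1/\varepsilon_m\rceil$ users all hold the same $X\in\{\pm1\}^m$, and fix the data of the others. For $i\le m$, the function $\chi_i=X_i$ is $2\varepsilon_i$-Lipschitz on these datasets. With $Y_i=\pi s_i/2$ and $F_i=\pi X_i/2$, we have $\cos(Y_i-F_i)=s_iX_i$. By (9) and Lemma V.1(a), $\lceil1/\varepsilon_m\rceil\varepsilon\ge cm$. Hence $\varepsilon\ge cw$.

Let $\lambda=\max\{2,\lceil(\ln L)/w\rceil\}$, so that $(\ln L)/\lambda\le w$. If $\lambda=2$, we are done, because $H_2\le2w$. Assume from now on that $\lambda>2$, so that $\lambda\le2(\ln L)/w$.

*Second construction.* Let the heaviest window start at $j$, and put $s=\lceil j/w\rceil$. Since $j/w\le1/\varepsilon_j$, we have $s\le2\sqrt L$, and $s\varepsilon_i\le2$ for $i\ge j$. The window has at most $2s\ln L$ indices. Let $m=\lfloor(s\ln L)/12\rfloor$, and let $J$ consist of the first $m$ indices of the window that lie in $[k]$, or all of them if there are fewer. Then $\sum_{i\in J}\varepsilon_i\ge H_\lambda/48$. Put $N=3^m\le L^{s/10}$.

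We claim that there are sets $S_1,\dots,S_N\subseteq[L]$, each of size at most $s$, such that any $n$ of them cover at least $\frac12\min\{ns,\sqrt L\}$ users. Form each set from $s$ independent uniform draws. If $ns\le3\sqrt L$, the probability that $n$ given sets cover fewer than $ns/2$ users is at most
$$2^{ns}(ns/L)^{ns/2}\le(12/\sqrt L)^{ns/2}\le L^{-ns/5}.$$
As $\sum_{n\ge1}N^nL^{-ns/5}<1$, some choice avoids all these events. Larger families contain a subfamily of $\lceil\sqrt L/s\rceil$ sets, which proves the claim.

For $X\in\{\pm1\}^{N\times J}$, let user $\ell$ hold the rows $X_r$ with $\ell\in S_r$. For $i\in J$, put
$$u_i=s\varepsilon_i/4\le1/2,\qquad F_i=u_i\sum_rX_{ri},\qquad\chi_i=\cos F_i.$$
Changing exactly $n$ rows changes the data of at least $\frac12\min\{ns,\sqrt L\}$ users. It changes $\chi_i$ by at most $\min\{ns\varepsilon_i,2\}\le2\varepsilon_i\min\{ns,\sqrt L\}$. So $\chi_i$ is well defined and $4\varepsilon_i$-Lipschitz on these datasets.

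Let $Y_i=0$ if $s_i=1$, and $Y_i=\pi$ otherwise. Then $\cos(Y_i-F_i)=s_i\chi_i$. For uniform $X$, we have $\mathbb E\chi_i^2=\frac12(1+\cos^N(2u_i))\ge\frac12$, so (9) allows $\alpha=1/20$. Replacing a row affects at most $s$ users. Lemma V.1(c) gives $s\varepsilon+\ln2\ge csH_\lambda$. Since $1/s\le w$, we get $H_\lambda\le C_0(\varepsilon+w)$ for an absolute constant $C_0$.

Use the second construction if $H_\lambda\ge2C_0w$, and the first otherwise. In both cases $\varepsilon\ge c(H_\lambda+w)$, which proves the theorem. ∎

### C. The Optimal Privacy Loss Under User Scaling

Let $M$ be any $\varepsilon$-DP mechanism that meets the tolerances $t_g$. Take disjoint groups of users $S_1,\dots,S_N$, a set $A$ of grids, and numbers $0\le u_{jg}\le v_g(S_j)/4$. For $g\in A$, give all samples of $S_j$ in grid $g$ the value
$$U\Big(\frac12+\frac{2u_{jg}X_{jg}}{v_g(S_j)}\Big).$$
Give all other samples the value $U/2$. With $Y_g=(M_g-U/2)/(2t_g)$, we have $\mathbb E|Y_g-F_g|\le1/2$. So Lemma V.1 applies, with $\alpha=1/2$ and $\kappa_j=\varepsilon|S_j|$. Parts (a) and (b) give
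$$|\{g:v_g(S)\ge7\}|\le16\varepsilon|S|\quad\text{for all }S,\tag{10}$$
$$\sum_j\sum_{g\in A}\min\{v_g(S_j),1\}^2\le768\Big(\varepsilon\sum_j|S_j|+|A|\Big).\tag{11}$$

With $\mu$ ranging over probability vectors on $[L]$, define
$$W:=\max_\mu\Big\|\sum_\ell\mu_\ell v_\ell\Big\|_{1,\infty},\qquad T:=\max_\ell\sum_{i\le q}(v_\ell)_i^*.$$

**Theorem V.2.** *Suppose that every row of $v$ occurs at least $n$ times, where $n\min\{W,1\}\ge\max\{15G,L^{1/4}\}$. Then*
$$c(W+T)\le\varepsilon^\star\le C(W+T).$$

Replicating each user $n$ times and dividing the tolerances by $n$ leaves the rows of $v$ unchanged. So the hypothesis holds for every instance after sufficient user scaling.

*Proof.* For the upper bound, apply Theorem IV.2 with $a=2v$, and scale the output by $t_g/2$ before projecting. The error is at most $t_g/2+U/L\le t_g$. For $|S|=s$, the $i$-th largest value of $a_g(S)$ is at most $2sW/i$. Hence
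$$\sum_g\min\{a_g(S),1\}^2\le\int_0^\infty\min\{2sW/z,1\}^2dz=4sW,$$
so $Q(a)\le4W$. Since $(v_\ell)_i^*\le W/i$, we also have $R(a)\le2(T+W)$.

For the lower bound, let $M$ be as above. Choose $\mu$ and $i$ such that $i$ coordinates of $\sum_\ell\mu_\ell v_\ell$ are at least $W/i$. Draw $s=\lceil14i/W\rceil\le15i/W\le n$ rows independently from $\mu$, and let $S$ consist of distinct users with these rows. In each of the $i$ grids, $v_g(S)$ has mean at least $14$ and variance at most its mean. It is therefore at least $7$ with probability at least $1/2$. By (10), $i/2\le16\varepsilon s$, so $W\le480\varepsilon$.

Next, let $\ell$ attain $T$, and put $s=\lceil1/W\rceil\le2/\min\{W,1\}$. Form $N=\lfloor n/s\rfloor$ disjoint groups of $s$ users with row $v_\ell$. By hypothesis, $m:=\lfloor\log_3N\rfloor\ge cq$. Apply Lemma V.1(c) to the $\min\{m,G\}$ grids where $v_\ell$ is largest, with $u_g=sv_{\ell g}/4\le1/2$. This gives
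$$\sum_{i\le m}(v_\ell)_i^*\le128(\varepsilon+W).$$
Hence $T\le C\varepsilon$. ∎

**Corollary V.1.** *For every $G\ge2$, there is an instance with $O(G^3)$ users and equal tolerances for which $\varepsilon^\star=\Theta(1)$. On this instance, a mechanism that meets the tolerances has privacy loss at least $c\ln G-1$ if it is of either of the following kinds:*

*(i) it releases each grid from that grid's samples alone, with independent randomness;*

*(ii) it outputs $f(\mathcal D)+Z$, where the random vector $Z$ is independent of $\mathcal D$.*

*Proof.* Let $n=30G$ and $g_0=\lceil\sqrt G\rceil$. Take $n$ buses, each with one sample in every grid. Grid $g$ also has $(g+g_0-1)n$ users, each with one sample there and none elsewhere. Let $t_g=U/n$. The non-zero entries in column $g$ of $v$ equal $\nu_g:=1/(g+g_0)$. Thus $W\in[1/2,1]$, $L\le60G^3$ and $T\le q/\sqrt G\le C$. By Theorem V.2, $\varepsilon^\star=\Theta(1)$. On the other hand, $\sum_g\nu_g\ge c\ln G$.

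In case (i), let $\varepsilon_{\ell g}$ be the privacy loss of user $\ell$ in grid $g$. The overall loss equals $\max_\ell\sum_g\varepsilon_{\ell g}$, since worst-case data and events can be chosen separately in each grid. By Lemma V.1(a) with $m=1$, any $7/\nu_g\le n$ buses have losses in grid $g$ that sum to at least $1/16$. The average loss of a bus in that grid is therefore at least $\nu_g/112$. Now sum over $g$.

In case (ii), shifting $Z$ by any vector with coordinates in $[-t_g\nu_g,t_g\nu_g]$ changes probabilities by a factor of at most $e^\varepsilon$. So $Y_g=F_g+Z_g/(2t_g)$, with $u_g=\nu_g/4$, satisfies the hypotheses of Lemma V.1 with $\alpha=1/2$ and $\kappa_j=\varepsilon$, for *every* $N$. Part (c) gives $\varepsilon+\ln2\ge\sum_g\nu_g/128$. ∎

Case (i) covers the algorithms of [3], [4], [6] when run grid by grid. Case (ii) covers the $K$-norm mechanisms of [10].

## VI. The OPT-Grid-Sandwich Algorithm

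For general counts, a few users may be so widely spread that their contributions should be clipped. OPT-Grid-Sandwich runs Grid-Sandwich with a clipping $a$ that minimizes $Q(a)+R(a)$ subject to $\operatorname{bias}(a)\le15$. This choice uses only public information.

Let $\theta\ge0$ be the least number with $\sum_\ell(v_{\ell g}-\theta)_+\le1$ for all $g$. With privacy loss $\theta$, Baseline can release any *one* grid $g$ with error at most $2t_g$.

**Theorem VI.1.** *Let $G\ge16$. For arbitrary counts $m_{\ell g}$, OPT-Grid-Sandwich has error at most $17t_g$ in every grid $g$, and privacy loss at most*
$$C\big((\ln\ln G)^2\,\varepsilon^\star+\theta\ln L\ln G\big).$$

The second term is absorbed by the first once the whole release costs at least $\theta\ln L\ln G$. The proof uses two lemmas. Fix $\varepsilon>\varepsilon^\star$, so that (10) and (11) hold.

**Lemma VI.1.** *There is a clipping $a'$ with $\operatorname{bias}(a')\le7$ and $Q(a')\le C(\ln\ln G)^2\varepsilon$.*

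*Proof.* Let $K=129\cdot768$. Call a group $S$ *heavy on $A$* if
$$\sum_{g\in A}\min\{v_g(S),1\}^2>K\varepsilon|S|.$$
By (11), disjoint groups that are heavy on $A$ contain at most $|A|/(128\varepsilon)$ users in total.

Let $J$ be the least power of two with $2^J>G$. Maintain families of groups $\mathcal F_0,\dots,\mathcal F_{J-1}$, initially empty. Let $B_j$ be the union of all groups in $\mathcal F_j,\dots,\mathcal F_{J-1}$, with $B_J=\emptyset$. Put
$$A_0=[G],\qquad A_{j+1}=\{g:v_g(B_j)\ge7\}.$$
Both $B_j$ and $A_j$ decrease with $j$. While, for some $j<J$, there is a group disjoint from $B_j$ and heavy on $A_j$, add it to $\mathcal F_j$. The sets only grow during this process, so the groups in each $\mathcal F_j$ stay disjoint and heavy on $A_j$. The process therefore terminates.

At termination, (10) gives
$$|A_{j+1}|\le16\varepsilon|B_j|\le\frac18\sum_{i=j}^{J-1}|A_i|.$$
With $\Gamma=\max_{0\le j\le J}2^j|A_j|$, this yields $2^{j+1}|A_{j+1}|\le\Gamma/2$. The maximum is thus attained at $j=0$. So $\Gamma=G$ and $A_J=\emptyset$.

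Define levels $i(\ell)=\min\{j:\ell\notin B_j\}$ and $j(g)=\max\{j:g\in A_j\}<J$. Let $a'_{\ell g}=v_{\ell g}$ if $i(\ell)\le j(g)$, and $a'_{\ell g}=0$ otherwise. Grid $g$ loses exactly the users of $B_{j(g)}$. Their weight is less than $7$, because $g\notin A_{j(g)+1}$.

By the stopping rule, for each $j<J$, the restriction of $v$ to the rectangle $\{i(\ell)\le j\}\times\{j(g)\ge j\}$ has $Q\le K\varepsilon$. We pass from rectangles to $a'$ by the classical Rademacher–Menshov dyadic decomposition. Partition the triangle $\{(i,j):0\le i\le j<J\}$ into $p=1+\log_2J$ layers. One layer is the diagonal, with single points as blocks. For each dyadic length at least $2$, another layer consists of the blocks (left half) $\times$ (right half) of the dyadic intervals of that length.

Within a layer, the blocks involve disjoint users and disjoint grids, and each lies in one of the above rectangles. So the restriction of $v$ to a layer has $Q\le K\varepsilon$. For non-negative $z_1,\dots,z_p$,
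$$\min\Big\{\sum_rz_r,1\Big\}^2\le p\sum_r\min\{z_r,1\}^2.$$
Hence $Q(a')\le p^2K\varepsilon$, where $p\le2+\log_2\log_2G$. ∎

**Lemma VI.2.** *There is a clipping $a''$ with $\operatorname{bias}(a'')\le7$ and $\max_\ell\|a''_\ell\|_1\le\rho:=1792\,\varepsilon(1+\ln G)$.*

*Proof.* By (10) and Lemma IV.1, the $i$-th largest value of $v_g(S)$ is at most $\max\{7,1792\varepsilon|S|/i\}$. Hence, for all $S$ and $A$,
$$\sum_{g\in A}v_g(S)\le\rho|S|+7|A|.\tag{12}$$
Build a network in which the source feeds a node $(\ell,g)$ with capacity $v_{\ell g}$. This node has edges of infinite capacity to user $\ell$ and to grid $g$. Users and grids are joined to the sink with capacities $\rho$ and $7$, respectively.

A cut with users $S$ and grids $A$ on the source side has capacity at least $\rho|S|+7|A|+\sum_{(\ell,g)\notin S\times A}v_{\ell g}$. By (12), this is at least $\sum_{\ell,g}v_{\ell g}$. So some flow saturates all source edges. Let $a''_{\ell g}$ be its value on the edge from $(\ell,g)$ to $\ell$. ∎

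*Proof of Theorem VI.1.* Put $a_{\ell g}=\min\{a'_{\ell g},a''_{\ell g},\theta\}$. Then $\operatorname{bias}(a)\le7+7+1$ and $Q(a)\le Q(a')$. Moreover,
$$R(a)\le2\sqrt q\max_\ell\|a_\ell\|_2\le2\sqrt{q\theta\rho}\le1792\,\varepsilon+q\theta(1+\ln G).$$
The optimal clipping does at least as well. Apply Theorem IV.2, and let $\varepsilon\downarrow\varepsilon^\star$. ∎

*Remark.* Baseline with the clipping $a''$ has error at most $8t_g$ and privacy loss $O(\varepsilon\ln G)$. So, allowing a constant factor in the error, the gap in Corollary V.1(i) is the largest possible.

## VII. Conclusion

We determined, up to a constant, the pure privacy loss needed to reproduce a composition of Laplace or binary mechanisms to small statistical distance. This loss is governed by the heaviest window of budgets, which can be far smaller than their sum. For the release of many grid means with user-level privacy, we obtained the optimal loss under user scaling and a doubly logarithmic approximation for general contributions.

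Three questions remain open: whether Sandwich can be sampled in polynomial time, whether Theorem IV.1 holds for an analyst who interacts with the mechanism online, and whether the factor $(\ln\ln G)^2$ and the additive term in Theorem VI.1 can be removed by some mechanism.
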